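# Which Strong Branching Scores Can Message-Passing GNNs Represent?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Message-passing graph neural networks (MP-GNNs) are a standard surrogate for strong branching (SB) on mixed-integer linear programs (MILPs). Chen, Liu, Chen, Wang and Yin proved that they approximate SB scores on "MP-tractable" MILPs, where the Weisfeiler–Lehman (WL) partition cuts the constraint matrix into constant blocks. We weaken this hypothesis and prove a converse. Delete from each block the entries carrying its most frequent value. Call a variable *tree-tractable* if its component in the remaining graph is a tree, up to one exceptional $3\times3$ block. For every distribution of MILPs with finite scores, one MP-GNN approximates the scores of all tree-tractable variables. This covers scheduling on identical machines and bin packing with distinct item sizes, which the earlier theorem excludes. Conversely, take any MILP and any variable that is not tree-tractable. By appending unit rows and slack columns to its matrix and choosing the remaining data, we obtain an MILP that no MP-GNN can tell apart from another one with a different score at that variable. Hence tree-tractable MILPs form the largest representable family closed under WL equivalence and such extensions. Finally, the corresponding question for a single instance with all data fixed is coNP-complete.

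## 1. Introduction

A branch-and-bound solver for mixed-integer linear programming repeatedly solves a linear relaxation and splits the problem on a fractional variable. Its running time depends heavily on which variables it chooses.

**Strong branching (SB)** rates a candidate variable by solving the two linear programs (LPs) that branching on it would create. The ratings lead to small search trees, but they are expensive.

**Learning to branch** replaces these LP solves by a trained predictor. Since the work of Gasse et al. [8], the usual predictor has been a **message-passing GNN (MP-GNN)** on the constraint–variable graph.

Such a network sees only what the WL test sees [14], so symmetry can make a score impossible to predict. Many symmetries are harmless, however. This leads to the question

$$\textit{Which symmetries of an MILP prevent an MP-GNN from representing an SB score?}\tag{1.1}$$

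**Related works and contributions.** MP-GNNs can represent optimal values and solutions of all LPs [6], and of MILPs whose WL partition is discrete [7]. The closest work is by Chen, Liu, Chen, Wang and Yin [5]. They prove that MP-GNNs approximate SB on MP-tractable MILPs, give a pair of instances on which MP-GNNs fail, and show that second-order folklore GNNs always succeed. MP-tractability is also used for quadratic programs in [4]. Zhou, Wang and Li [15] show that, on finite datasets, subgraph GNNs suffice. These run one message-passing computation per variable. The boundary for the plain MP-GNN is not located in these papers. We prove the following.

- MP-GNNs approximate the score of every *tree-tractable* variable, whatever the rest of the instance looks like (Theorem 4.3). This strictly extends [5, Theorem 4.4], and the condition can be tested in near-linear time.
- *Every* variable that is not tree-tractable, in *every* real constraint matrix, gives rise to a counterexample (Theorem 4.5). So the condition is the weakest possible among criteria with two natural closure properties (Corollary 4.6).
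- An exact criterion that also reads costs, right-hand sides and bounds is coNP-complete to check (Theorem 4.7).

Our definition comes from the theory of graphs identified by color refinement, due to Arvind, Köbler, Rattan and Verbitsky [1] and to Kiefer, Schweitzer and Selman [11]. The residual graph below is a weighted version of the "flip" of [11]. Its forest shape and the $3\times3$ exception appear in their classifications. When all variables are tree-tractable, Theorem 4.3 could also be obtained by combining [11] with the argument of [5]. The converse does not follow from these works, because non-isomorphic MILPs often have equal scores. It is the main technical part of this paper.

## 2. Preliminaries and problem setup

We use the setting of [5]. An MILP is
$$\min_{x\in\mathbb R^n} c^\top x\quad\text{s.t.}\quad Ax\circ b,\quad \ell\le x\le u,\quad x_j\in\mathbb Z\ \ (j\in I),$$
where $A\in\mathbb R^{m\times n}$, $\circ\in\{\le,=,\ge\}^m$, and bounds may be infinite.

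**Graph representation.** The MILP-graph $G$ has a set $V$ of row nodes with features $(b_i,\circ_i)$ and a set $W$ of column nodes with features $(c_j,\ell_j,u_j,\mathbf 1[j\in I])$. Each nonzero $A_{ij}$ is a weighted edge. The space $\mathcal G_{m,n}$ of these graphs is a finite disjoint union of Euclidean spaces.

**MP-GNNs.** An MP-GNN embeds the node features as vectors $s_i^0,t_j^0$ and computes, for $l=1,\dots,L$,
$$s_i^l=p^l\Big(s_i^{l-1},\sum_{j\in W}f^l(t_j^{l-1},A_{ij})\Big),\qquad t_j^l=q^l\Big(t_j^{l-1},\sum_{i\in V}g^l(s_i^{l-1},A_{ij})\Big).$$
Its output is $F(G)_j=r\big(\sum_i s_i^L,\sum_{j'}t_{j'}^L,t_j^L\big)$. All maps are continuous, and $f^l(\cdot,0)=g^l(\cdot,0)=0$.

**The WL partition.** The WL test colors nodes by their features. It then repeatedly refines each color by the multiset of neighboring colors and edge weights. We call the parts of the final partition *classes*.

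A row class $D$ and a column class $C$ determine a *block* $A_{DC}$, whose transpose we write as $A_{CD}$. The WL partition is the coarsest partition with two properties:

- features are constant on classes;
- within each block, all rows carry the same multiset of entries, and so do all columns.

An MILP is *MP-tractable* [5] if every block is constant.

**Definition 2.1 (Rearrangement).** A *rearrangement* of a block is a matrix of the same size whose rows and columns carry the same multisets as before. A rearrangement $\bar A$ of $A$ is obtained by rearranging the blocks independently. Replacing $A$ by $\bar A$ in $G$ gives a rearrangement $\bar G$ of $G$.

By induction on the rounds, the WL test gives each node the same color in $G$ and in $\bar G$. Up to relabeling, the rearrangements of $G$ are exactly the MILPs that MP-GNNs cannot distinguish from $G$ (Lemma A.2).

## 3. Imitating strong branching by MP-GNNs

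**Definition 3.1 (SB scores [5]).** Suppose that the relaxation of $G$ is feasible and bounded. Let $f^*$ be its value and $x^*$ its optimal solution of least Euclidean norm. For $j\in I$, let $f_j^-$ and $f_j^+$ be the values of the two *children*, obtained by adding $x_j\le\lfloor x_j^*\rfloor$ and $x_j\ge\lceil x_j^*\rceil$ respectively. Then
$$\mathrm{SB}(G)_j=(f_j^--f^*)(f_j^+-f^*).$$
We set the score to $+\infty$ if a child is infeasible, and to $0$ if $j\notin I$.

**Definition 3.2.** A variable $j$ is *WL-determined* in such a $G$ if $\mathrm{SB}(\bar G)_j=\mathrm{SB}(G)_j$ for every rearrangement $\bar G$.

Two observations show how much MP-tractability leaves out.

**Observation I.** In an MP-tractable MILP, a variable with a finite nonzero score is alone in its class. Indeed, two integer variables $j,j'$ of one class have equal columns and features, so $x_j^*=x_{j'}^*$. If both children are feasible, both neighboring integers lie within the bounds. Move $x_j$ to the nearer integer, and move $x_{j'}$ by the same amount in the opposite direction. The new point is feasible and optimal, so the score is zero.

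**Observation II.** One nonconstant block removes the guarantee of [5] for every variable of the instance. Merely writing the bounds of two interchangeable variables as rows creates such a block.

## 4. Main results

### 4.1. MP-GNNs can represent SB at all tree-tractable variables

**Definition 4.1 (Residual graph).** In each block choose a most frequent value, taking the smallest in case of a tie. The *residual graph* $\mathrm{Res}(G)$ has node set $V\sqcup W$. It has an edge $ij$, labeled $A_{ij}$, whenever $A_{ij}$ differs from the value chosen in its block.

A *Latin block* is a $3\times3$ block that is a Latin square on three distinct values. Its residual edges form a hexagon.

**Definition 4.2 (Tree-tractability).** A variable is *tree-tractable* if its component in $\mathrm{Res}(G)$ is a tree, or has exactly one cycle and that cycle is the hexagon of a Latin block. An MILP is tree-tractable if all its variables are.

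MP-tractability is the special case in which $\mathrm{Res}(G)$ has no edges. Let $S(G)$ be the set of variables that are tree-tractable or continuous.

**Theorem 4.3.** *Let $\mathbb P$ be a Borel probability measure on $\mathcal G_{m,n}$ with $\mathbb P[\mathrm{SB}(G)\in\mathbb R^n]=1$. For all $\epsilon,\delta>0$ there is an MP-GNN $F$ such that*
$$\mathbb P\big[\,|F(G)_j-\mathrm{SB}(G)_j|\le\delta\ \text{ for all } j\in S(G)\,\big]\ge1-\epsilon.$$
*In particular, if almost surely every integer variable is tree-tractable, then $F$ can be chosen so that*
$$\mathbb P\big[\|F(G)-\mathrm{SB}(G)\|\le\delta\big]\ge1-\epsilon.\tag{4.1}$$

The proof is in Appendix A. The WL colors determine, up to relabeling, all classes met by the residual component of $j$. The remaining classes may be arbitrarily ambiguous. They interact with this part only through constant blocks, so they can be averaged out of both child LPs.

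### 4.2. MP-GNNs cannot go beyond tree-tractability

Any matrix becomes harmless when $c=0$. A converse must therefore let the data other than $A$ vary, as in the Hoffman–Kruskal characterization of total unimodularity [10]. We also allow unit rows and slack columns, which are the usual way to model soft bounds and soft constraints.

**Definition 4.4 (Extension).** For $N\ge1$ let
$$\hat A=\begin{bmatrix}A\\ \mathrm{Id}_n\end{bmatrix},\qquad A^{[N]}=\big[\,\hat A\ \ \underbrace{-\mathrm{Id}_{m+n}\ \cdots\ -\mathrm{Id}_{m+n}}_{N}\,\big].$$
The rows of $A^{[N]}$ are indexed by $V\sqcup W$, and so is each of the $N$ groups of new columns. The WL partition of $G$ therefore lifts to the rows and columns of $A^{[N]}$, with different groups kept apart. An *extension* of $G$ is any MILP with matrix $A^{[N]}$ whose WL partition is this lifted partition.

No entry of $A$ is changed in an extension.

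**Theorem 4.5.** *For every $G\in\mathcal G_{m,n}$ and every variable $j$, the following are equivalent.*

*(a) $j$ is tree-tractable in $G$.*

*(b) $j$ is WL-determined in every extension of $G$ whose relaxation is feasible and bounded.*

*Moreover, if (a) fails, then for every $\gamma>0$ there are an extension $H$ with $N=2\max(m,n)+3$ and a rearrangement $\bar H$ of $H$, both with finite scores, such that*
$$|\mathrm{SB}(H)_j-\mathrm{SB}(\bar H)_j|\ge\gamma,\qquad F(H)=F(\bar H)\ \text{ for every MP-GNN } F.$$

The proof in Appendix B has two parts. First, a forbidden cycle lets us build a vector, starting from the unit vector $e_j$, whose entry sum changes under some rearrangement. Second, we turn this discrepancy into convex piecewise linear costs under which the scores differ.

Call a family of MILPs *closed* if it contains all rearrangements and extensions of its members. Call it *representable* if (4.1) can be achieved for all $\epsilon,\delta>0$, all $m,n$, and every distribution on its members in $\mathcal G_{m,n}$ with finite scores.

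**Corollary 4.6.** *The tree-tractable MILPs form a closed representable family, and it contains every other closed representable family.*

Some closure requirement is unavoidable: without one, no largest representable family exists (Section 5).

### 4.3. The exact criterion for a single instance is coNP-complete

For particular costs and bounds, a variable may be WL-determined without being tree-tractable. Unless $\mathrm P=\mathrm{NP}$, no efficient test recognizes all such cases.

**Theorem 4.7.** *Given a rational MILP with a feasible and bounded relaxation and a variable $j$, it is coNP-complete to decide whether $j$ is WL-determined. Hardness holds even if every class has at most two nodes, $A$ has entries in $\{0,\pm1,\pm2\}$, only two variables are integer, and all rearrangements have finite scores.*

The proof is in Appendix C.

### 4.4. Practical consequences

**Complexity of verifying tree-tractability.** Put $\nu=m+n+\mathrm{nnz}(A)$. Replace each weighted edge by a node colored with its weight. The WL partition can then be computed with $O(\nu\log\nu)$ operations and comparisons [3]. A block whose chosen value is nonzero has at least as many nonzeros as zeros. So the residual graph can be built and searched within the same bound.

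**Subproblems.** For binary problems, one test at the root covers the entire search. An analogous statement for identified graphs appears in [11].

**Proposition 4.8.** *Suppose that $G$ is tree-tractable and that all its integer variables have bounds $[0,1]$. Then every subproblem obtained by fixing integer variables through their bounds is tree-tractable.*

**General MILPs.** The subgraph GNN of [15] runs a separate computation with each variable marked. Marks are needed only outside $S(G)$, so $1+n-|S(G)|$ computations suffice.

**Corollary 4.9.** *For $\mathbb P,\epsilon,\delta$ as in Theorem 4.3, there are an MP-GNN $F$ and an MP-GNN $F^\bullet$ with one extra binary variable feature such that*
$$y_j=\begin{cases}F(G)_j,&j\in S(G),\\ F^\bullet(G,e_j)_j,&j\notin S(G)\end{cases}$$
*satisfies $\mathbb P[\|y-\mathrm{SB}(G)\|\le\delta]\ge1-\epsilon$.*

Both statements are proved in Appendix D.

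## 5. Worked examples

**Identical machines.** Jobs with distinct durations $\pi_i>0$ are assigned to $k\ge2$ machines:
$$\min T\quad\text{s.t.}\quad \sum_{a=1}^k x_{ia}=1\ \ \forall i,\qquad \sum_i\pi_ix_{ia}\le T\ \ \forall a,\qquad x_{ia}\in\{0,1\}.$$
The machine rows form one class, and so do the $k$ variables of each job. The only nonconstant blocks are the matrices $\pi_i\mathrm{Id}_k$. Thus no such instance is MP-tractable. The residual graph consists of $k$ stars and isolated nodes, so every such instance is tree-tractable. The same reasoning covers bin packing and multiple knapsack with identical containers and distinct item sizes.

For $k=2$ and $\pi=(3,1)$, the relaxation has value $2$ and $x_{ia}^*=1/2$. Both children of $x_{11}$ have value $3$, so its score is $1$. This is a symmetric variable with a nonzero finite score, which Observation I rules out under MP-tractability.

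**The need for closure.** Consider vertex cover on a hexagon and on two disjoint triangles, a variant of the counterexample in [5]. All scores are $0$ in the first instance and $1/4$ in the second. Each instance alone is fitted by a constant network. They are rearrangements of each other, so no MP-GNN fits both.

## 6. Conclusion

For criteria closed under rearrangements and extensions, question (1.1) has an exact answer: the obstructions are the cycles of the residual graph, apart from one Latin hexagon per component. For individual instances, the question is coNP-complete. Like the results of [5], Theorem 4.3 is an existence statement and gives no bound on network size. We also do not characterize the matrices that are harmless when costs and bounds vary but no rows or columns may be appended.

## References

[1] V. Arvind, J. Köbler, G. Rattan, O. Verbitsky. Graph isomorphism, color refinement, and compactness. arXiv:1502.01255.

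[2] W. Azizian, M. Lelarge. Expressive power of invariant and equivariant graph neural networks. ICLR 2021.

[3] C. Berkholz, P. Bonsma, M. Grohe. Tight lower and upper bounds for the complexity of canonical colour refinement. arXiv:1509.08251.

[4] Z. Chen, X. Chen, J. Liu, X. Wang, W. Yin. Expressive power of graph neural networks for (mixed-integer) quadratic programs. arXiv:2406.05938.

[5] Z. Chen, J. Liu, X. Chen, X. Wang, W. Yin. Rethinking the capacity of graph neural networks for branching strategy. NeurIPS 2024; arXiv:2402.07099.

[6] Z. Chen, J. Liu, X. Wang, J. Lu, W. Yin. On representing linear programs by graph neural networks. ICLR 2023.

[7] Z. Chen, J. Liu, X. Wang, J. Lu, W. Yin. On representing mixed-integer linear programs by graph neural networks. ICLR 2023; arXiv:2210.10759.

[8] M. Gasse, D. Chételat, N. Ferroni, L. Charlin, A. Lodi. Exact combinatorial optimization with graph convolutional neural networks. NeurIPS 2019.

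[9] M. Grohe, K. Kersting, M. Mladenov, E. Selman. Dimension reduction via colour refinement. ESA 2014; arXiv:1307.5697.

[10] A. J. Hoffman, J. B. Kruskal. Integral boundary points of convex polyhedra. In *Linear Inequalities and Related Systems*, 1956.

[11] S. Kiefer, P. Schweitzer, E. Selman. Graphs identified by logics with counting. arXiv:1503.08792.

[12] M. K. Kozlov, S. P. Tarasov, L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Comput. Math. Math. Phys.* 20, 1980.

[13] R. T. Rockafellar. *Network Flows and Monotropic Optimization*. Wiley, 1984.

[14] K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? ICLR 2019.

[15] J. Zhou, Y. Wang, P. Li. Branching strategies based on subgraph GNNs: a study on theoretical promise versus practical reality. arXiv:2512.09355.

## Appendix A. Proof of Theorem 4.3

We begin with two known facts.

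**Lemma A.1** ([6], as stated in [5, Theorem C.5]; see also [9]). *Consider two LPs of the same size and a common partition of their rows and of their columns. Suppose that:*

- *$(b_i,\circ_i)$ and $(c_j,\ell_j,u_j)$ are constant on parts and agree between the LPs;*
- *in every block, the row sums are constant, the column sums are constant, and both agree between the LPs.*

*Then the LPs have the same feasibility and the same optimal value. If feasible and bounded, they have the same least-norm optimal solution.*

**Lemma A.2** (cf. [14, 6]). *We have $F(G)_j=F(\bar G)_{\bar\jmath}$ for all MP-GNNs $F$ if and only if some relabeling of $\bar G$ that sends $\bar\jmath$ to $j$ is a rearrangement of $G$.*

*Proof.* For a rearrangement, induction on the layers shows that hidden features depend only on the class and agree in the two graphs.

Conversely, only finitely many arguments occur on two given graphs. Layer by layer, choose continuous maps that send distinct occurring arguments to distinct unit vectors, except that messages of weight zero vanish. The hidden features then encode the WL colors on the disjoint union. Take $L$ large enough for these colors to be stable.

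Equality for all readouts says that $j$ and $\bar\jmath$ have the same color, and that each color occurs equally often in both graphs. A color-preserving relabeling then matches the features and the multisets of nonzero entries in each block's rows and columns. It also matches the numbers of zeros, since class sizes agree. ∎

**Lemma A.3.** *Let $j$ be tree-tractable in $G$, and let $K$ be the union of the classes met by its residual component. Let $\bar G$ be a rearrangement. Then no residual edge leaves $K$ in either graph. Moreover, some class-preserving permutation of $K$ fixes $j$ and is a label-preserving isomorphism from $\mathrm{Res}(G)[K]$ to $\mathrm{Res}(\bar G)[K]$.*

*Proof.* The number of residual edges with a given label from a node to a given class depends only on the class of the node. It is the same in $G$ and $\bar G$. This has two consequences in both graphs.

(i) No residual edge leaves $K$, and each component inside $K$ meets every class in $K$.

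(ii) The rooted tree of non-backtracking walks from a node, with its class and edge labels, depends up to isomorphism only on the class of that node.

The tree in (ii) is finite exactly when the component is a tree. In that case it is the component itself, rooted at the node.

Suppose that the component of $j$ is a tree. By (i) and (ii), all components inside $K$, in both graphs, are copies of it. There are equally many in each graph. Match them, using a rooted isomorphism on the components of $j$.

Now suppose that the component contains the hexagon of a Latin block on classes $C,D$. The hexagon covers $C\cup D$, so by (i) the component is all of $K$. Delete the six residual edges of this block in both graphs. Statement (ii) remains true.

In $G$, six trees remain, each containing exactly one node of $C\cup D$, which we call its root. By (ii), each node of $C\cup D$ roots a tree in $\bar G$ isomorphic to those rooted in its class in $G$. These six trees are distinct, and they cover $K$ by counting.

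By (ii) again, there is an isomorphism between the two trees containing $j$ that fixes $j$. Say it sends the root $v$ to $\bar v$. Order the Latin block of $G$ so that the line $v$ comes first and the first row and first column are increasing. The other four entries are then forced. Do the same in $\bar G$ with $\bar v$. This gives an isomorphism of the blocks that sends $v$ to $\bar v$. Extend it over the other five trees. ∎

**Lemma A.4.** *If the relaxation is feasible and bounded, every tree-tractable variable is WL-determined.*

*Proof.* Relabel a rearrangement $\bar G$ using Lemma A.3. This fixes $j$ and preserves its score. Now $A$ and $\bar A$ agree on all blocks inside $K$. The blocks between $K$ and its complement are constant, so they agree as well.

Split $K$ into singletons and keep the other classes. This partition satisfies Lemma A.1, so the two relaxations have the same $f^*$ and $x^*$. Since $\{j\}$ is a part, the lemma also applies to the two down-children and to the two up-children. The scores are therefore equal. ∎

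*Proof of Theorem 4.3.* We use the Lusin and Stone–Weierstrass scheme of [2, 5, 6], applied to pairs $(G,j)$.

The LP value and the least-norm solution are Borel functions of the data [6, Lemmas F.2 and F.3], and hence so is $\mathrm{SB}$. Whether $j\in S(G)$ is decided by finitely many comparisons. Thus
$$B_j=\{G:\ \mathrm{SB}(G)\in\mathbb R^n,\ j\in S(G)\}$$
is a Borel set. Lusin's theorem gives a compact $X_j\subset B_j$ on which $\mathrm{SB}(\cdot)_j$ is continuous, with $\mathbb P[B_j\setminus X_j]\le\epsilon/n$.

On the compact space $X=\bigsqcup_j X_j\times\{j\}$, consider the continuous functions $(G,j)\mapsto F(G)_j$. They form an algebra containing the constants. Indeed, two networks can be padded to equal depth, run side by side, and combined in the readout.

By Stone–Weierstrass, the closure of this algebra contains every continuous function that agrees at all pairs of points the algebra does not separate. By Lemmas A.2 and A.4, the function $(G,j)\mapsto\mathrm{SB}(G)_j$ is of this kind; continuous variables have score $0$ in every rearrangement. So some $F$ has error at most $\delta$ on $X$. A union bound over $j$ proves the first claim. Replacing $\delta$ by $\delta/\sqrt n$ gives (4.1). ∎

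## Appendix B. Proof of Theorem 4.5

Fix $G$ and a variable $j$, and let $J$ be the class of $j$.

### B.1. Signals and rigidity

A *signal* on a class $C$ assigns a vector in $\mathbb R^C$ to every rearrangement $\bar A$. Signals are generated by finitely many uses of three rules.

- The vector $e_j$ is a signal on $J$, and the all-ones vector is a signal on every class.
- Any fixed function, applied entrywise to finitely many signals on $C$, gives a signal on $C$.
- If $u$ is a signal on $C$ and $D$ is a class on the other side, then $\bar A_{DC}u$ is a signal on $D$.

Call $j$ *rigid* if the entry sum of each signal is the same for all rearrangements. In that case inner products of signals are invariant, and so is the number of entries of a signal that lie in a given set. We may also subtract a constant from a block before applying it to a signal $u$, since $\mathbf 1^\top u$ is a constant.

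The *density* of a value in a block $A_{DC}$ is the fraction of entries equal to it. This fraction is the same in every row and column, so it is a multiple of $1/g$, where $g=\gcd(|C|,|D|)$. The *list* of the block consists of $g$ numbers, with each value repeated $g$ times its density. Both classes of a nonconstant block have size at least two.

A *star block* has exactly two values, one of which has density $1/\min(|C|,|D|)$. The positions of such a value form the graph of a map from the larger class onto the smaller one, with fibers of equal size. The residual edges of a star block have this form.

### B.2. Rigid variables are tree-tractable

The structure reached below parallels Conditions B, D and E of [1]. Here each violation has to be detected by a signal, for arbitrary real entries.

**Lemma B.1.** *If $j$ is rigid, then $j$ is tree-tractable.*

*Proof.* Join two classes if their block is nonconstant, and let $\Gamma$ be the component of $J$ in this graph. If $\Gamma=\{J\}$, then $j$ is isolated in $\mathrm{Res}(G)$ and we are done. Assume otherwise.

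**Step 1: $\Gamma$ is a tree.** If $u$ and $w$ are nonconstant vectors, then $\langle w,\Pi u\rangle$ depends on the permutation matrix $\Pi$. To see this, place two unequal entries of $u$ against two unequal entries of $w$ and exchange them. A nonconstant block $B$ has two different rows, and their difference is nonzero with sum zero. Hence, for nonconstant $u$, some $B\Pi u$ is nonconstant.

Take a spanning tree of $\Gamma$ rooted at $J$. Let $u_C$ be the signal obtained from $e_j$ by applying the blocks along the tree path to $C$. By permuting the tree blocks from the root outward, we find a rearrangement $A^\circ$ at which every $u_C$ is nonconstant.

Suppose that a non-tree edge $CD$ has block $B$. Replacing $B$ by $\Pi'B\Pi$ leaves $u_C$ and $u_D$ unchanged. But $\langle u_D,\Pi'B\Pi u_C\rangle$ depends on $(\Pi,\Pi')$, which contradicts rigidity. So $\Gamma$ is a tree.

Call a set $S\subset C$ *available* for an edge of $\Gamma$ if some signal equals $\mathbf 1_S$ at all rearrangements that agree with $A^\circ$ outside the block of that edge. Complements of available sets are available. Let $S_C$ be the set on which $u_C$ is largest at $A^\circ$. It is a nonempty proper subset of $C$, and it is available for every edge off the path from $J$ to $C$.

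**Step 2: if $S\subset C$ is available for the edge $CD$ and $2\le|S|\le|C|-2$, then $A_{DC}$ is a star block and $|C|\le|D|$.**

Let $B$ be any rearrangement of $A_{DC}$, and put $Q=B^\top B$. By rigidity, $\|B\Pi\mathbf 1_S\|^2$ does not depend on $\Pi$. So $\mathbf 1_T^\top Q\mathbf 1_T$ is the same for all sets $T$ of size $|S|$.

Take distinct $a,b,c,d\in C$ and a set $T_0$ of size $|S|-2$ avoiding them. Compare the four sets obtained by adding $\{a,c\}$, $\{a,d\}$, $\{b,c\}$ and $\{b,d\}$ to $T_0$. This gives
$$Q_{ac}-Q_{bc}=Q_{ad}-Q_{bd}.$$
The diagonal entries of $Q$ are equal, its row sums are equal, and neither depends on $B$. Thus $\sum_{c\ne a,b}(Q_{ac}-Q_{bc})=0$, and every term vanishes. It follows that all off-diagonal entries of $Q$ equal one number, which does not depend on $B$.

Write the list of the block in any order $a_0,\dots,a_{g-1}$. As in [11], use the circulant rearrangement $B_{iv}=a_{(v-i)\bmod g}$. If $|C|>g$, two columns coincide, so the off-diagonal entries of $Q$ equal the diagonal ones. Then all columns coincide and the block is constant, which is false. Hence $|C|=g\ge4$, and $|C|$ divides $|D|$.

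Now $Q_{01}=(|D|/g)\sum_{i\bmod g}a_ia_{i+1}$ is independent of the order of the list. Exchanging $a_1$ and $a_2$ shows that
$$(a_0-a_3)(a_2-a_1)=0$$
for every order. If $b_1\le\dots\le b_g$ is the sorted list, this gives $b_1=b_{g-1}$ or $b_2=b_g$. So the block is a star block.

**Step 3: if a singleton $\{v\}\subset C$ is available for the edge $CD$, then $A_{DC}$ is a star block or a Latin block.**

Put $k=\min(|C|,|D|)$. Fix a threshold $\tau$ strictly between two consecutive values of the block. For a rearrangement $B$, let $T=\mathbf 1[B>\tau]$, and let $\rho$ be its density of ones.

Every $0/1$ matrix with the line sums of $T$ arises from some rearrangement. Indeed, split each row into $|C|/g$ nodes and each column into $|D|/g$ nodes, so that the ones form a $\rho g$-regular bipartite graph. By König's theorem, this graph decomposes into $\rho g$ perfect matchings. Assign to them the list entries above $\tau$. Treat the zeros in the same way.

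Consider the signal $B^\top\mathbf 1[Be_v>\tau]$. Its entry at $c$ equals the sum of the values above $\tau$ in a column exactly when columns $c$ and $v$ of $T$ coincide. Otherwise it is smaller. So the number of columns of $T$ equal to column $v$ is invariant.

Suppose that $\rho\notin\{1/k,\,1-1/k\}$. Complementing $T$ does not affect this count, so assume $\rho\le1/2$. Then $\rho>1/k$, and the row sum $d=\rho|C|$ and the column sum $d'=\rho|D|$ are both at least $2$.

Let $T$ be block diagonal with two parts. The first is an all-ones $d'\times d$ matrix containing column $v$. The second has size $(|D|-d')\times(|C|-d)$, and each of its rows has ones in the next $d$ columns in cyclic order. This is possible because $d\le|C|-d$, and all its column sums are $d'$. Exactly $d$ columns of $T$ equal column $v$.

Choose a one $(i,v)$ in the first part and a one $(i',v')$ in the second. Move them to $(i,v')$ and $(i',v)$. The line sums are unchanged. Column $v$ now has ones in both groups of rows. The only other such column is $v'$, which differs from it in row $i$. The count has dropped from $d\ge2$ to $1$, a contradiction.

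Thus every threshold has density $1/k$ or $1-1/k$. Either the block is a star block, or $k\ge3$ and it has three values, with the largest and the smallest each of density $1/k$.

In the latter case, subtract the middle value. Regard the smaller class as a set of $k$ vertices, choosing $C$ if the sizes are equal. Regard each node of the other class as an arc, directed from its negative entry to its positive entry. The rearrangements are then the loopless directed multigraphs with all in- and out-degrees equal to $r=\max(|C|,|D|)/k$.

By applying the block and reading signs, a signal can pass from an arc to its head, and from a vertex to the set of its outgoing arcs. So some signal is the indicator of a single vertex. Applying the block to its outgoing arcs gives a signal whose positive entries are its out-neighbors.

- If $r\ge2$, compare two digraphs on $\mathbb Z_k$. The first has $r$ arcs $i\to i+1$ for each $i$. The second has $r-1$ such arcs and one arc $i\to i+2$. Every vertex has one out-neighbor in the first and two in the second, contradicting rigidity.
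- If $r=1$, the digraph is a permutation $\pi$ without fixed points, and $\langle e_v,e_{\pi^2(v)}\rangle$ is invariant. It is $0$ for a $k$-cycle. It is $1$ if $v$ lies on a $2$-cycle, which is possible when $k\ge4$.

Hence $r=1$ and $k=3$, and the block is Latin.

Apply Step 2 or Step 3 to $S_C$ or its complement, for each edge from a parent $C$ to a child $D$. This shows that every edge of $\Gamma$ is a star block or a Latin block.

**Step 4: along a path in $\Gamma$, the class size never rises and later falls.**

Otherwise there is a path $X,Y_1,\dots,Y_r,Z$ with $|X|<|Y_1|=\dots=|Y_r|>|Z|$. At least one end is a child of its neighbor on the path. By symmetry, let it be $Z$. Then $S_X$ is available for the edge $Y_rZ$.

The fibers of the map $Y_1\to X$ have size at least two. So the preimage of $S_X$ and its complement each have at least two elements. The blocks between the $Y_i$ are star blocks, since $|Y_i|\ge4$, and they define bijections. Transporting the preimage to $Y_r$ gives an available set to which Step 2 applies. Thus $|Y_r|\le|Z|$, a contradiction.

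**Step 5: $\Gamma$ has at most one Latin edge.**

Suppose there are two. Name them $CD$ and $XY$ so that $D$ is a child of $C$, and $X,Y$ lie outside the subtree of $D$. Sizes of adjacent classes are at least two, and one divides the other. So a size can change from $3$ only by rising. By Step 4, all classes on the path from $Y$ to $C$ have size $3$.

Either $S_X$ or its complement is a singleton available for $CD$. The Latin block $XY$ maps it to a vector with three distinct entries, so all singletons of $Y$ are available for $CD$. Each block on the path to $C$ has a value whose positions form a bijection. Hence all three singletons $\{v\},\{v'\},\{v''\}$ of $C$ are available for $CD$.

Let $B$ be the block of $CD$, and let $a$ be one of its values. The inner product $\langle\mathbf 1[Be_v=a],Be_{v'}\rangle$ changes when columns $v'$ and $v''$ are exchanged. This contradicts rigidity.

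**Step 6: conclusion.** A cycle in the residual component of $j$ visits a subtree of $\Gamma$ with at least two leaves. At a leaf class, a node of the cycle has two residual neighbors in the adjacent class. So either that edge of $\Gamma$ is Latin, or the adjacent class is larger than the leaf and has size at least $4$.

If the subtree is a single edge, that edge must be Latin, and the cycle is its hexagon.

Otherwise, take the path between two leaves. Its end edges are distinct, so by Step 5 one of them is not Latin. Starting from that end, the size rises to at least $4$. At the other end, the size either falls or equals $3$. Both cases contradict Step 4.

So the only possible cycle is the hexagon of the unique Latin edge. ∎

### B.3. Non-rigid variables have ambiguous scores

Suppose that $j$ is not rigid. Choose a rearrangement $\bar A$ and a signal whose entry sums at $A$ and $\bar A$ differ.

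Let $U=V\sqcup W$, and let $\bar U$ be a second copy of $U$. A *doubled class* is a class together with its copy. Define a matrix and a vector indexed by $U\sqcup\bar U$:
$$M=\begin{bmatrix}0&A\\-A^\top&0\end{bmatrix}\oplus\begin{bmatrix}0&\bar A\\-\bar A^\top&0\end{bmatrix},\qquad e=e_j\oplus e_j.$$
Call a vector $h$ *monotone* if $s=Mh+e$ satisfies
$$\operatorname{sign}(h_v-h_w)=\operatorname{sign}(s_v-s_w)$$
whenever $v,w$ lie in one doubled class. This is modeled on the optimality conditions of monotropic programming [13]. The *cells* of $h$ are its level sets within doubled classes.

**Lemma B.2.** *Some monotone vector has a cell with different numbers of nodes in $U$ and in $\bar U$.*

*Proof.* Since $M$ is skew-symmetric, $\mathrm{Id}-M$ is invertible. The vector $h=(\mathrm{Id}-M)^{-1}e$ has $s=h$, so monotone vectors exist. Choose a monotone $h$ with the largest number of cells. Let $Z$ be the space of vectors that are constant on its cells.

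For $z\in Z$, put $d=(\mathrm{Id}-M)^{-1}z$. Replacing $h$ by $h+\eta d$ replaces $s$ by $s+\eta(d-z)$. For small $\eta>0$, all strict inequalities persist. For $v,w$ in one cell, both new differences equal $\eta(d_v-d_w)$. So $h+\eta d$ is monotone, and its cells refine those of $h$. Maximality gives $d\in Z$.

Thus $(\mathrm{Id}-M)^{-1}$ maps $Z$ into $Z$. Being injective, it maps $Z$ onto $Z$, and so $MZ\subset Z$. Since $h,s\in Z$, we also get $e=s-Mh\in Z$.

The space $Z$ contains the indicators of doubled classes and is closed under entrywise functions. By induction on the rules for signals, the pair of values of any signal at $A$ and $\bar A$, extended by zero, lies in $Z$. If all cells were balanced between $U$ and $\bar U$, every signal would have equal sums at $A$ and $\bar A$. This contradicts the choice of $\bar A$. ∎

**Lemma B.3.** *If $j$ is not rigid, then for every $\gamma>0$ there are $H$ and $\bar H$ as in Theorem 4.5.*

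*Proof.* Take $h$ and $s$ from Lemma B.2.

**Step 1: convex costs that separate $A$ from $\bar A$.** Give each cell a *position* and a *slope*. In a column class, these are its values of $h$ and $s$ respectively. In a row class, they are its values of $s$ and $h$ respectively. By monotonicity, the cells of a doubled class have positions $a_1<\dots<a_r$ and slopes $\sigma_1<\dots<\sigma_r$, where $r\le2\max(m,n)$.

For each class $C$, choose a convex piecewise linear function $\theta_C$ with breakpoints $a_1,\dots,a_r$ such that
$$\theta_C'(a_k-)<\sigma_k<\theta_C'(a_k+)\quad\text{for all }k.\tag{B.1}$$
Choose its first piece strictly decreasing and its last piece strictly increasing. Write $\theta_v=\theta_C$ for $v\in C$, and set
$$\Phi(x)=\sum_{v\in W}\theta_v(x_v)+\sum_{i\in V}\theta_i\big((Ax)_i\big),\qquad \varphi(t)=\min\{\Phi(x):x_j=t\}.$$
Define $\bar\Phi$ and $\bar\varphi$ in the same way from $\bar A$. The minima exist by coercivity.

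Let $\xi$ and $\bar\xi$ be the restrictions of $h$ to $W$ and to its copy. On $U$ we have $A\xi=s_V$ and $s_W+A^\top h_V=e_j$. By (B.1), $e_j$ is a subgradient of $\Phi$ at $\xi$. So $\xi$ minimizes $\Phi(x)-x_j$. Likewise, $\bar\xi$ minimizes $\bar\Phi(x)-x_j$.

We can make these two minima different. Slightly change the value of one $\theta_C$ at the position of an unbalanced cell, keeping its other breakpoint values and its outer slopes. Convexity and (B.1) persist. The two minima change by different amounts, because the cell has different sizes in $U$ and $\bar U$.

The rest of the proof is symmetric in $A$ and $\bar A$, so assume that the first minimum is smaller. With $\beta=\xi_j$, we obtain
$$\varphi(\beta)=\Phi(\xi)<\bar\varphi(\beta).\tag{B.2}$$

**Step 2: separating the products.** All blocks have constant line sums, so averaging over classes commutes with $A$ and with $\bar A$. By Jensen's inequality, averaging increases neither $\Phi$ nor $\bar\Phi$. The two functions agree on class-constant vectors. Hence they have a common minimizer $x^0$ and a common minimum $f_0$.

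From $\Phi(\xi)-\beta\le f_0-x_j^0$ we get $\beta\ge x_j^0$. By (B.2), $\bar\varphi(\beta)>f_0=\bar\varphi(x_j^0)$, so in fact $\beta>x_j^0$. Put $d=\varphi(\beta)-f_0$ and $\bar d=\bar\varphi(\beta)-f_0$. Then $0\le d<\bar d$.

Choose $\alpha$ so that $\alpha+1$ is at most every entry of $\xi$ and of $x^0$. Add $\Lambda\max(0,\alpha+1-t)$ to $\theta_J(t)$, where $\Lambda>0$. The point $x^0$ remains a minimizer, $f_0$ and $\varphi(\beta)$ are unchanged, and $\bar\varphi(\beta)$ does not decrease.

Now $\bar\varphi(\alpha)-f_0\ge\Lambda$. Replacing the $j$-th entry of $x^0$ by $\alpha$ shows that $\varphi(\alpha)-f_0\le\Lambda+c_0$, with $c_0$ independent of $\Lambda$. For large $\Lambda$ it follows that
$$(\bar\varphi(\alpha)-f_0)(\bar\varphi(\beta)-f_0)-(\varphi(\alpha)-f_0)(\varphi(\beta)-f_0)\ \ge\ \Lambda\bar d-(\Lambda+c_0)d\ \ge\ \gamma.\tag{B.3}$$

Substitute $x=\alpha\mathbf 1+(\beta-\alpha)\tilde x$. Since $A\mathbf 1=\bar A\mathbf 1$ is class-constant, this only reparametrizes each $\theta_C$. So we may assume $\alpha=0<x_j^0<1=\beta$.

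**Step 3: writing the costs as an extension.** Let $N=2\max(m,n)+3$. Each $\theta_C$ has at most $N-2$ breakpoints. Choose points $\tau_1^C<\dots<\tau_{N-1}^C$ that include them. Use a spare point to make the numbers $b_C=-\sum_k\tau_k^C$ distinct for distinct classes. Put $\tau_0^C=-\infty$ and $\tau_N^C=+\infty$.

For each node $w$ of each class $C$, let $H$ have the constraints
$$(\hat Ax)_w-\sum_{k=1}^N z_{wk}=b_C,\qquad \tau_{k-1}^C\le z_{wk}\le\tau_k^C.$$
The cost of $z_{wk}$ is the slope of $\theta_C$ on its interval. The variables $x$ are free and have cost zero. Exactly the variables in $J$ are integer. Define $\bar H$ in the same way from $\bar A$.

The lifted partition has the two defining properties from Section 2, and the WL test separates its classes. Indeed, rows are separated by their right-hand sides, and columns by their neighboring rows and their bounds. So $H$ is an extension of $G$, and $\bar H$ is a rearrangement of $H$.

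For fixed $x$, an optimal $z_{wk}$ is the projection of $(\hat Ax)_w$ onto the $k$-th interval, because the slopes are nondecreasing. The resulting cost is $\Phi(x)$ plus a constant. Every $x$ extends to a feasible point of the relaxation, so all scores are finite. The same holds for $\bar H$ and $\bar\Phi$.

Since $\bar\varphi(0),\bar\varphi(1)>f_0=\bar\varphi(x_j^0)$, convexity forces $0<x_j<1$ in every optimal solution of the relaxation of $\bar H$. By Lemma A.1, $H$ has the same least-norm solution as $\bar H$. So both instances branch on $x_j\le0$ and $x_j\ge1$.

Both $\varphi$ and $\bar\varphi$ are convex with a minimizer in $(0,1)$. The child values are therefore attained at $x_j=0$ and $x_j=1$. Now (B.3) gives the required gap, and Lemma A.2 gives $F(H)=F(\bar H)$. ∎

### B.4. Completing the proof

*Proof of Theorem 4.5.* The residual edges of a block $\pm\mathrm{Id}_k$ form a perfect matching if $k\ge2$, and there are none if $k=1$. So the residual graph of an extension arises from $\mathrm{Res}(G)$ by repeatedly adding leaves and isolated nodes. A tree-tractable variable thus remains tree-tractable, and Lemma A.4 shows that (a) implies (b).

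If (a) fails, then $j$ is not rigid by Lemma B.1. Lemma B.3 gives $H$ and $\bar H$, so (b) fails. ∎

*Proof of Corollary 4.6.* Representability is Theorem 4.3. Closure under rearrangements follows from Lemma A.3. Closure under extensions follows from the description above, since a residual component without variables is a single node.

A closed family with a member that is not tree-tractable contains a pair $H,\bar H$ with gap at least $3$. Under the uniform distribution on this pair, every MP-GNN has error greater than $1$ with probability at least $1/2$. ∎

## Appendix C. Proof of Theorem 4.7

**Membership in coNP.** A rearrangement with a different score at $j$ is a certificate of polynomial size. It can be checked in polynomial time by color refinement, linear programming, and convex quadratic programming [12] for the least-norm solution.

**The reduction.** Let $\psi$ be a nonempty set of clauses in $X_1,\dots,X_r$, each with three distinct literals. Introduce *pairs* of variables $t,w,p_i,q_i$ for $1\le i\le r$. For a pair $v=(v_1,v_2)$, write $\hat v=v_1-v_2$. Also introduce single variables $\lambda$, $\mu$, and $y_\ell$ for each literal $\ell$.

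An inequality $|L|\le z$ stands for the two rows $L-z\le0$ and $-L-z\le0$. Let $G$ minimize $\lambda+5\mu$ subject to
$$\begin{gathered}t_1+t_2=1,\qquad|\hat t+\hat w|\le\mu,\qquad \sum_{\ell\in C}y_\ell\le\lambda\quad(C\in\psi),\\ |\hat p_i-\hat w|\le0,\qquad|\hat q_i-\hat p_i-\hat w|\le0,\qquad|\hat q_i|\le y_{X_i},\qquad|\hat q_i+2\hat w|\le y_{\neg X_i}\quad(1\le i\le r).\end{gathered}$$
The variables $t_1,t_2$ are binary. All others are continuous with lower bound $0$. Their upper bounds are integers of size at least $12$, equal within a pair and distinct otherwise.

**The rearrangements.** The bounds separate the pairs and single variables from one another. Different displayed constraints involve different sets of these groups. So the WL classes are the variable pairs, the row pairs, and singletons.

Each nonconstant block is a multiple of $\left[\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right]$, whose only other rearrangement is its negative. A rearrangement therefore amounts to choosing the sign of each hatted term independently.

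For any choice of signs, $\hat p_i=\pm\hat w$ and $\hat q_i\in\{0,\pm2\hat w\}$. The least feasible value of $y_\ell$ is $k_\ell|\hat w|$, where
$$(k_{X_i},k_{\neg X_i})\in\{(0,2),\ (2,0),\ (2,4)\}.$$
Each of these three outcomes can be obtained, independently for each $i$. In $G$ itself, every outcome is $(2,4)$. Put $\kappa=\max_{C\in\psi}\sum_{\ell\in C}k_\ell$.

**The scores.** In every rearrangement the relaxation has value $0$. Its least-norm solution has $t=(1/2,1/2)$ and all other variables zero. In either child of $t_1$ we have $|\hat t|=1$, so the child value is
$$\min_{\omega\ge0}\big(\kappa\omega+5|1-\omega|\big)=\min(\kappa,5),$$
where $\omega=|\hat w|$. The minimum is attained at $\omega\in\{0,1\}$, within the bounds. The score of $t_1$ is thus $\min(\kappa,5)^2$. For $G$ we have $\kappa\ge6$, so its score is $25$.

If $\psi$ is satisfiable, choose $k_\ell=0$ on true literals and $k_\ell=2$ on false ones. Then $\kappa\le4$, and the score is at most $16$.

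Conversely, a score other than $25$ requires $\kappa<5$. Then every clause has a literal with $k_\ell=0$. Opposite literals never both have $k_\ell=0$, so $\psi$ is satisfiable.

Hence $t_1$ is WL-determined exactly when $\psi$ is unsatisfiable. ∎

## Appendix D. Proofs for Section 4.4

*Proof of Proposition 4.8.* Let $G'$ be the subproblem. The features of $G$ are recovered from those of $G'$ by resetting the bounds of integer variables to $[0,1]$. So the WL partition of $G'$ refines that of $G$.

Suppose that a class of a Latin block splits. Then it has a singleton part, which forces both classes to split into singletons. So each Latin hexagon either survives as a Latin hexagon or disappears.

Now consider a block of $G'$ inside a non-Latin block of $G$. The edges of $\mathrm{Res}(G)$ in it form a biregular forest. If there are no such edges, the block is constant. Otherwise all nodes on one side have degree one. The edges then carry a single value of density $1/k$, where $k$ is the size of the other side.

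- If $k=1$, the new block has no residual edges.
- If $k\ge3$, its residual edges are the old ones.
- If $k=2$, they are the old ones after possibly exchanging the two lines of the block.

Therefore some rearrangement of $G'$ has a residual graph contained in $\mathrm{Res}(G)$, ignoring labels, in which every surviving cycle is still a Latin hexagon. This rearrangement is tree-tractable. By Lemma A.3, so is $G'$. ∎

*Proof of Corollary 4.9.* The use of marks follows [15]. Lemma A.2 holds without change with an extra feature. A marked variable is alone in its class. So Lemma A.1 applies to the relaxation and to both children of any rearrangement of the marked graph, and the score of the marked variable is unchanged.

Repeat the proof of Theorem 4.3 with the functions $(G,j)\mapsto F^\bullet(G,e_j)_j$ and with no restriction on $j$. This gives $F^\bullet$. Take $F$ from Theorem 4.3. Using accuracy $\delta/\sqrt n$ and failure probability $\epsilon/2$ for both networks proves the claim. ∎
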